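\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,cite}

\newenvironment{proof}{\par\noindent\textbf{Proof. }}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rad}{\mathrm{rad}}

\title{Adaptive Thresholds on a Generic Output Track Smooth Nonresonant Diffeomorphisms at Every Rate Above the Topological Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set membership state estimation is studied for $C^\infty$ nonlinear discrete-time systems evolving in a compact set. The only measurements are comparisons of one scalar output with $d$ thresholds, which the estimator may place freely. It is known that no encoder with $d+1$ symbols can make the uncertainty arbitrarily small if $\log_2(d+1)$ is less than the topological entropy $H$. The general schemes approaching this limit read the whole state. It is shown here that thresholds suffice whenever $(1-\beta)\log_2(d+1)>H$, where $\beta$ is the fraction of time during which the output may fail to separate two trajectories. For every sufficiently small known noise bound $\delta$, and from every initial state, the radius of the feasible state set is then at most $\delta^\alpha$ at all times after $\log_2(1/\delta)$, with $\alpha>0$ independent of $\delta$. The factor $1-\beta$ cannot be improved in general. For diffeomorphisms with countably many periodic points, all nonresonant, it is proved that $\beta=0$ for almost every polynomial perturbation of any smooth output map. In this case the minimum number of thresholds is $\lfloor 2^H\rfloor$, or possibly one less when $2^H$ is an integer, and a single comparator is enough if $H<1$. The selection rule is not designed for computational efficiency.
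\end{abstract}

\section{Introduction}

A threshold sensor compares a signal with a few reference levels and reports the interval in which the signal lies. When the levels are programmable, the estimator can move them after each sample. A basic design question is how many levels are needed to keep track of the state.

Data-rate theorems answer the analogous question for encoders with unrestricted computing power \cite{wb97,nfze07,sav06}. Their lower bounds apply to threshold sensors, but their coding schemes generally do not. A comparator has no memory and no model of the plant, and it sees only one scalar function of the current state. This paper shows that, for a broad class of smooth nonlinear systems with a generic output, these restrictions do not raise the critical data rate.

\subsection{Related work}

In set membership estimation, disturbances are unknown but bounded (UBB), and the uncertainty is described by the set of states that are consistent with the data \cite{S68,BR71}. Deterministic error bounds for binary sensors with fixed thresholds are derived in \cite{bcg17}. Casini, Garulli and Vicino \cite{cgv} adapt the $d$ thresholds of a uniform quantizer to the feasible state set of a linear system. For a first-order system with pole $a$, they obtain a bounded feasible set when $d>|a|-1$. For higher orders they give a sufficient number of thresholds, which may be conservative, and they leave nonlinear systems for future research. Their formulation is the starting point of this work.

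For nonlinear systems on compact sets, the critical rate for estimation with arbitrarily small error is the topological entropy \cite{sav06,mp16,lm18,ky18}. The encoders that approach it have access to the state. Typically they simulate the plant ahead in time and transmit a description of its future orbit. If the error is required to stay proportional to the initial error, the critical rate becomes the restoration entropy, which reflects the worst local expansion and can be much larger \cite{mp19,kmp21}. With a persistent noise of fixed size, arbitrarily small errors generally require infinite rate \cite{sav06,ky20}, so the accuracy must be tied to the noise level. Binary coding of a scalar output has been used to synchronize chaotic Lur'e systems \cite{fae06}, without a matching entropy bound. To the best of our knowledge, it was not known whether thresholds on a scalar output can approach the topological entropy for general smooth systems.

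Several tools are borrowed from other areas. Querying at the quantiles of a weight distribution goes back to Horstein \cite{hor63}, and the multiplicative penalties resemble those of weighted majority \cite{lw94}. Measuring progress by volumes of decreasing dimension is an idea from contextual search, where the unknown vector is constant \cite{llv18,ls18}. The smooth parametrizations are due to Yomdin and Gromov \cite{yom87,gro87}. The genericity argument follows the delay embedding theorems of Takens \cite{tak81} and of Sauer, Yorke and Casdagli \cite{syc91}, which concern unquantized outputs.

\subsection{Paper contribution}

The systems considered are of class $C^\infty$, evolve in a compact set, and are affected by UBB disturbances with a small known bound $\delta$. The thresholds are selected from past quantized measurements and need not be equally spaced. With $H$ denoting the topological entropy, the following results are obtained:
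\begin{itemize}
\item[i)] a selection rule which, from any initial state, brings the radius of the feasible state set below a fixed power of $\delta$ and keeps it there, provided that $(1-\beta)\log_2(d+1)>H$, where $\beta$ is the fraction of time during which the output may fail to separate trajectories (Theorem~\ref{th:main});
\item[ii)] a proof that $\beta=0$ for almost every output of a diffeomorphism with countably many periodic points, all nonresonant, so that the minimum number of thresholds is $\lfloor 2^H\rfloor$, or possibly one less if $2^H$ is an integer (Theorem~\ref{th:generic});
\item[iii)] examples showing that, in general, the factor $1-\beta$ cannot be improved and the power of $\delta$ cannot be replaced by a linear bound.
\end{itemize}

Section~\ref{sec:prel} recalls entropy and smooth parametrizations, and Section~\ref{sec:prob} states the problem. The elementary selection steps are developed in Section~\ref{sec:weights} and assembled into the complete rule in Section~\ref{sec:general}. Generic outputs are treated in Section~\ref{sec:generic}. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:conc}. The longer proofs are collected in the appendices.

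\section{Definitions and preliminaries}\label{sec:prel}

Logarithms are in base $2$. The symbol $\|\cdot\|$ denotes the infinity norm, $\cB_\infty$ is its unit ball, and $\rad(\mathcal V)=\inf_z\sup_{v\in\mathcal V}\|z-v\|$. We write $Q_j=[0,1]^j$, with $Q_0$ a single point of unit measure.

Throughout the paper, $X\subset\rr^n$ is compact and nonempty, the maps $f:\rr^n\to\rr^n$ and $g:\rr^n\to\rr$ are of class $C^\infty$, and $f(X)\subseteq X$. Only their values near $X$ matter, so we take them compactly supported. We fix a common Lipschitz constant $\Lambda\ge2$, and denote by $f^t$ the $t$-th iterate of $f$. Let
\[
B_u(\xi,\varepsilon)=\{x\in\rr^n:~\|f^t(x)-f^t(\xi)\|\le\varepsilon,~0\le t\le u\}.
\]
A set $\cY\subseteq X$ is \emph{$(u,\varepsilon)$-spanning} if the sets $B_u(\xi,\varepsilon)$, $\xi\in\cY$, cover $X$. If $s(u,\varepsilon)$ is the least cardinality of such a set, the \emph{topological entropy} \cite{bow71} is
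\begin{equation}
H=\sup_{\varepsilon>0}\ \limsup_{u\to\infty}\frac1u\log s(u,\varepsilon).
\label{eq:H}
\end{equation}
It is finite because $f$ is Lipschitz.

For a $C^r$ map $\sigma$ defined on $Q_j$, let $\|\sigma\|_r$ be the largest norm of its partial derivatives of orders $1,\dots,r$. Given $r$, a \emph{$j$-patch} is a map $\sigma:Q_j\to\rr^n$ with $\|\sigma\|_r\le1$. A $0$-patch is a point, and a $j$-patch with $j\le n$ is $n$-Lipschitz. To \emph{subdivide} a map means to split $Q_j$ into equal cubes and rescale each of them to $Q_j$. A map with $\|\sigma\|_r\le c$ can be subdivided into $\lceil c\rceil^j$ patches.

The next statement is the Yomdin--Gromov algebraic lemma \cite{gro87}. Complete proofs are given in \cite{pw06,bur08}.

\begin{proposition}\label{prop:alg}
Let $Z\subseteq[-2,2]^m$ be a closed semialgebraic set of dimension at most $j\le m$, described by at most $D$ polynomial equations and inequalities of degree at most $D$. For every $r$, $Z$ is the union of the images of at most $c(m,D,r)$ maps $\phi:Q_j\to Z$ of class $C^r$ with $\|\phi\|_r\le1$. The bound does not depend on the coefficients of the polynomials.
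\end{proposition}

The lemma is usually stated for open cubes. The form above follows by applying it with $r+1$ and extending the maps by continuity. Its dynamical consequence is also due to Yomdin and Gromov \cite{yom87,gro87}, see also \cite{buz97}.

\begin{proposition}\label{prop:yomdin}
Let $\gamma>0$ and $r\ge\max\{2,\,2n\log\Lambda/\gamma\}$. There exist $\varepsilon_0>0$ and $c>0$ with the following property. For every $j$-patch $\sigma$ with $j\le n$, every $\xi\in X$ and every $u\ge0$, the set $\sigma^{-1}(B_u(\xi,\varepsilon_0))$ is covered by the images of at most $c\,2^{\gamma u}$ maps $\phi:Q_j\to Q_j$ such that
\[
\|f^t\circ\sigma\circ\phi\|_r\le1,\qquad 0\le t\le u .
\]
\end{proposition}
\begin{proof}
The standard argument is reproduced in Appendix~\ref{app:yomdin}, in the form needed here.
\end{proof}

\section{Problem formulation}\label{sec:prob}

The plant is described by
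\begin{eqnarray}
x(k+1)&=&f(x(k))+w(k),\label{eq:sys1}\\
z(k)&=&g(x(k))+v(k).\label{eq:sys2}
\end{eqnarray}
A trajectory is \emph{admissible} if $x(k)\in X$, $\|w(k)\|\le\delta$ and $|v(k)|\le\delta$ for all $k\ge0$. When $f$ maps $X$ into its interior and $\delta$ is small, the state constraint reduces to $x(0)\in X$. We will repeatedly use the following consequence of $\Lambda\ge2$: if $\xi\in\rr^n$, $e\ge\delta$ and $\|x(k)-\xi\|\le e$, then
\begin{equation}
\|x(k+t)-f^t(\xi)\|\le2\Lambda^te,\qquad |z(k+t)-g(f^t(\xi))|\le3\Lambda^{t+1}e .
\label{eq:prop}
\end{equation}

The signal $z(k)$ is not available. Given $d\ge1$ thresholds $\tau_1(k)\le\dots\le\tau_d(k)$, and setting $\tau_0=-\infty$ and $\tau_{d+1}=+\infty$, the sensor returns
\begin{equation}
y(k)=i\quad\mbox{if}\quad\tau_i(k)<z(k)\le\tau_{i+1}(k),\qquad i=0,\dots,d.
\label{eq:quant}
\end{equation}
The number of outcomes is $N=d+1$. A \emph{threshold rule} selects the thresholds at time $k$ as a function of $y(0),\dots,y(k-1)$. It may depend on $f$, $g$, $X$ and $\delta$.

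The states compatible with $y(k)=i$ form the set $\cM(k)=\{x:\tau_i(k)-\delta<g(x)\le\tau_{i+1}(k)+\delta\}$. Starting from $\Xi(0|-1)=X$, the \emph{feasible state set} obeys
\[
\Xi(k|k)=\Xi(k|k-1)\cap\cM(k),\qquad \Xi(k+1|k)=\bigl(f(\Xi(k|k))+\delta\cB_\infty\bigr)\cap X .
\]
Let $\rho(k)=\rad(\Xi(k|k))$. Each point of $\Xi(k|k)$ lies on an admissible trajectory producing the observed measurements. Hence, an error bound which holds for some estimator along all admissible trajectories is also a bound on $\rho(k)$.

Since $X$ is compact, the relevant requirement is that the feasible set be small.

\begin{definition}
The number $d$ is \emph{sufficient} if, for every $\varepsilon>0$, there exist $\delta>0$, a threshold rule and a time $k_0$ such that $\rho(k)\le\varepsilon$ for all $k\ge k_0$, along every admissible trajectory. The least sufficient $d\ge1$ is denoted by $d^*$.
\end{definition}

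The following bound is well known and holds for arbitrary encoders \cite{sav06,mp16,ky18}.

\begin{proposition}\label{prop:lower}
If $d$ is sufficient, then $\log(d+1)\ge H$.
\end{proposition}
\begin{proof}
Given $\varepsilon$, split $X$ into finitely many sets whose images under $f^0,\dots,f^{k_0}$ have diameter at most $2\varepsilon$. Two noise-free trajectories which start in the same set and produce the same $y(0),\dots,y(u)$ stay within $2\varepsilon$ of each other up to time $u$. Thus $s(u,2\varepsilon)$ is at most a constant times the number of such measurement sequences, which does not exceed $N^{u+1}$.
\end{proof}

The entropy does not control the local expansion, which can exceed $N$ for arbitrarily long periods. This limits the accuracy available at rates close to $H$.

\begin{example}\label{ex:tanh}
Let $X=[-2,2]$, $g(x)=x$ and $f(x)=\tanh(ax)$ near $X$, with $a\ge2$. The map is monotone, so $H=0$, whereas its linearization at the origin calls for $d>a-1$ thresholds \cite{cgv}. Keep the state at the origin for any length of time, apply one disturbance in $[-\delta,\delta]$ with $\delta\le1$, and let the system run without noise for $t=\lceil\log(1/\delta)/\log a\rceil$ steps. Since $1/f(x)\le1+1/(ax)$ for $x>0$, one has $f^t(\delta)\ge1/3$. The final states therefore fill $[-1/3,1/3]$, while at most $N^{t+1}$ measurement sequences occur. For every rule, some trajectories thus give
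\[
\rho(k)\ge\tfrac13N^{-2}\,\delta^{\log N/\log a}
\]
at arbitrarily late times. If $N<a$, no bound proportional to $\delta$ is possible.
\end{example}

A second difficulty is specific to threshold sensors. If two trajectories have the same output at some time, the comparison made at that time cannot separate them, and the unused symbol cannot be saved for later. The next definition quantifies how often this may happen.

\begin{definition}\label{def:beta}
Let $0\le b<T$ be integers. The system is \emph{$(T,b)$-observable} if there exists $\kappa>0$ such that
\begin{equation}
\|f^T(x)-f^T(x')\|\le\kappa\max_{t\in S}|g(f^t(x))-g(f^t(x'))|
\label{eq:obs}
\end{equation}
for all $x,x'\in X$ and all $S\subseteq\{0,\dots,T-1\}$ with $|S|=b+1$. The \emph{blind fraction} $\beta$ is the infimum of $b/T$ over such pairs, with $\beta=1$ if there are none.
\end{definition}

For $b=T-1$, condition \eqref{eq:obs} says that the state is a Lipschitz function of the last $T$ noise-free outputs. For smaller $b$, any $b+1$ of these outputs must suffice.

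\section{Threshold selection from weighted hypotheses}\label{sec:weights}

In this section the system is assumed to be $(T,b)$-observable. Consider a family of hypotheses, each of which predicts an output value $\zeta$ with a tolerance $\theta>0$. Let $\chi$ be the continuous function equal to $0$ on $(-\infty,-2]$, to $1/N$ on $[-1,2]$ and to $1$ on $[3,\infty)$, and affine in between. When $y=i$ is observed, the weight of each hypothesis is multiplied by
\begin{equation}
\chi_i=\chi\left(\frac{\min\{\zeta-\tau_i,\ \tau_{i+1}-\zeta\}}{\theta}\right).
\label{eq:update}
\end{equation}
Suppose that the prediction is correct, i.e., $|z-\zeta|\le\theta$. Then
\begin{equation}
\tau_i-\theta\le\zeta\le\tau_{i+1}+\theta,\qquad\mbox{which implies }\chi_i\ge1/N.
\label{eq:near}
\end{equation}
If, in addition, $z$ is farther than $4\theta$ from every threshold, then
\begin{equation}
\tau_i+3\theta\le\zeta\le\tau_{i+1}-3\theta,\qquad\mbox{which implies }\chi_i=1.
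\label{eq:far}
\end{equation}
The total weight, on the other hand, can always be divided by $N$.

\begin{lemma}\label{lem:quantile}
Let the weights be given by a finite measure $\mu$ of total mass $W$, and let $\zeta$ and $\theta>0$ be bounded measurable functions of the hypothesis. There exist thresholds such that $\int\chi_i\,d\mu\le W/N$ for $i=0,\dots,d$.
\end{lemma}
\begin{proof}
For all thresholds one has $\sum_i\chi_i\le1$. Indeed, if the argument of $\chi$ in \eqref{eq:update} is at least $2$ for some $i$, it is at most $-2$ for all the others. Otherwise, every term is at most $1/N$.

Let $R$ be an upper bound of $|\zeta|+3\theta$. For $i=0,\dots,d-1$ in turn, choose the largest $\tau_{i+1}\in[\max\{\tau_i,-R\},R]$ such that $\int\chi_i\,d\mu\le W/N$. Such a value exists, because the integral is continuous in $\tau_{i+1}$ and $\chi_i\le1/N$ at the left endpoint. If $\tau_d=R$, then $\chi_d=0$. If $\tau_d<R$, maximality gives $\int\chi_i\,d\mu=W/N$ for all $i<d$, and therefore $\int\chi_d\,d\mu\le W-dW/N=W/N$.
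\end{proof}

A correct hypothesis loses weight only when the output falls near a threshold. If this happens often, the thresholds themselves reveal the state. To make this precise, divide time into \emph{blocks} $\{k,\dots,k+T-1\}$, with $k$ a multiple of $T$. A block is \emph{$\theta$-pinned} if, at more than $b$ of its times, $z$ is within $4\theta$ of one of the current thresholds.

For each $S\subseteq\{0,\dots,T-1\}$ with $|S|=b+1$, and each choice of indices $i_t\in\{1,\dots,d\}$, select a point $\xi\in X$ minimizing
\begin{equation}
\max_{t\in S}|g(f^t(\xi))-\tau_{i_t}(k+t)|.
\label{eq:anchor}
\end{equation}
The points $f^T(\xi)\in X$ are the \emph{anchors} of the block. There are at most $L=(2d)^T$ of them. The estimator can compute the anchors, although it does not know whether the block is pinned.

\begin{lemma}\label{lem:anchor}
There exists $c_1\ge1$ such that, if $\theta\ge\delta$ and the block starting at $k$ is $\theta$-pinned, then $x(k+T)$ is within $c_1\theta$ of one of its anchors.
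\end{lemma}
\begin{proof}
Choose $S$ and $i_t$ according to $b+1$ times at which $z$ is within $4\theta$ of a threshold. By \eqref{eq:prop}, the cost \eqref{eq:anchor} evaluated at $x(k)$ is at most $4\theta+3\Lambda^T\delta\le7\Lambda^T\theta$. The same bound holds for the minimizer $\xi$. Then \eqref{eq:obs} and \eqref{eq:prop} give $\|x(k+T)-f^T(\xi)\|\le(14\kappa+2)\Lambda^T\theta$.
\end{proof}

These two lemmas allow one to reduce a finite list of candidates to a single point in logarithmic time.

\begin{lemma}\label{lem:prune}
There exists $c_2\ge1$ with the following property. Let a nonempty list of at most $m$ points of $X$ and a number $e\ge\delta$ be given at the start $k$ of a block, and set $J=\lceil\log m\rceil+2L$. The thresholds of the next $J$ blocks can be selected, and a point $\hat x\in X$ computed from the resulting measurements, so that $\|x(k+JT)-\hat x\|\le c_2^Je$ whenever $x(k)$ is within $e$ of the list.
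\end{lemma}
\begin{proof}
Each block will turn a list with accuracy $e$ into a list with accuracy $c_2e$. Put $\theta=3\Lambda^Te$, with $e$ the current accuracy. By \eqref{eq:prop}, a point $\xi$ within $e$ of the state predicts all the outputs of the block within $\theta$, through $\zeta=g(f^t(\xi))$.

In each of the first $\lceil\log m\rceil$ blocks, give unit weight to the $m'$ points of the current list and apply Lemma~\ref{lem:quantile} at every step. At most $m'N^{b-T}\le m'/2$ points end with weight at least $N^{-b}$. The new list consists of their images under $f^T$ and of the anchors. If the block is not $\theta$-pinned, the correct point is retained, by \eqref{eq:near}--\eqref{eq:far}. If it is, Lemma~\ref{lem:anchor} applies. The new list has at most $m'/2+L$ points, so at most $2L+1$ remain after these blocks.

In each of the last $2L$ blocks, take two points $\xi,\xi'$ of the list, unless only one is left. If their predictions differ by more than $2\theta$ at some time of the block, place all thresholds halfway between them at that time, and discard the point contradicted by the measurement. Otherwise $\|f^T(\xi)-f^T(\xi')\|\le2\kappa\theta$ by \eqref{eq:obs}, and either point can be discarded at this cost in accuracy. The remaining points are propagated by $f^T$. In all cases one can take $c_2=(2+6\kappa+3c_1)\Lambda^T$.
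\end{proof}

\section{General case}\label{sec:general}

The main result does not require $f$ to be invertible or hyperbolic.

\begin{theorem}\label{th:main}
Consider system \eqref{eq:sys1}--\eqref{eq:quant}, with $f$ and $g$ of class $C^\infty$, $X$ compact and $f(X)\subseteq X$. Assume that
\begin{equation}
(1-\beta)\log(d+1)>H.
\label{eq:cond}
\end{equation}
Then there exist $\alpha>0$ and $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, some threshold rule guarantees
\begin{equation}
\rho(k)\le\delta^\alpha\qquad\mbox{for all }k\ge\log(1/\delta)
\label{eq:bound}
\end{equation}
along every admissible trajectory. In particular, $d$ is sufficient.
\end{theorem}
\begin{proof}
The rule is constructed in the remainder of this section and analyzed in Appendix~\ref{app:main}.
\end{proof}

The idea is as follows. Lemma~\ref{lem:quantile} reduces any chosen volume at rate $\log N$, while Proposition~\ref{prop:yomdin} shows that smooth volumes of every dimension grow at a rate of at most about $H$. A set of small volume may still be long, but its points are close to the cuts that bound it. These cuts have one dimension less, and the argument can be repeated on them. Each repetition must be much shorter than the previous one, so that the distance from the cuts remains negligible. In dimension zero no further descent is possible, and some block must have been pinned. To obtain accuracy at all times, a new descent is started at regular intervals. The same thresholds serve all the descents in progress.

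\medskip\noindent\textbf{Parameters.}
By \eqref{eq:cond}, the system is $(T,b)$-observable for some pair such that
\begin{equation}
(1-b/T)\log N=H+4\eta,\qquad\eta>0.
\label{eq:eta}
\end{equation}
Choose the following constants in the order given, with $K$, $r$ and $V$ integers:
\begin{equation}
\begin{array}{c}
K\ge\max\{2,\ 9n\log\Lambda/\eta\},\qquad U=1+K+\dots+K^n,\qquad\gamma=\eta/(4U),\\[1mm]
r\ge\max\{2,\ 8n\log\Lambda/\gamma\},\qquad V\ge\max\{U,\ 6nU\log\Lambda/\gamma\}.
\end{array}
\label{eq:const}
\end{equation}
Let $\varepsilon_0$ be given by Proposition~\ref{prop:yomdin}. Fix a finite family of affine $n$-patches whose images cover $X$, called the \emph{initial patches}. None of these choices depends on $\delta$.

Let $\ell$ be the largest multiple of $T$ such that
\begin{equation}
\delta\le\Lambda^{-8V\ell}.
\label{eq:ell}
\end{equation}
By decreasing $\delta_0$, one can make $\ell$ as large as needed. For $j=0,\dots,n$, set
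\[
\ell_j=K^j\ell,\qquad e_j=\Lambda^{-8\ell_j},\qquad\theta_j=\Lambda^{-6\ell_j},
\]
and let $\ell_*=V\ell$ and $\theta_*=\Lambda^{-6U\ell}$. The numbers $e_j$, $\theta_j$ and $\theta_*$ are all at least $\delta$. Let $\cY_u$ be a $(u,\varepsilon_0/2)$-spanning set of least cardinality. By \eqref{eq:H}, if $\ell$ is large,
\begin{equation}
|\cY_u|\le2^{(H+\eta)u}\qquad\mbox{for all }u\ge\ell.
\label{eq:span}
\end{equation}

\medskip\noindent\textbf{Slots and estimates.}
\emph{Slot} $i$ consists of the times $i\ell\le k<(i+1)\ell$. Its last
\[
\ell'=T\bigl(\lceil\log(UL\ell)\rceil+2L\bigr)=O(\log\ell)
\]
steps form the \emph{pruning phase}. The other $\ell-\ell'$ steps are \emph{search times}, and they are grouped into \emph{search blocks}.

At the start of the pruning phase, collect the anchors of the search blocks of the last $U$ slots, including the current one. If fewer slots have elapsed, use all of them. Propagate these anchors by $f$ to the current time, and apply Lemma~\ref{lem:prune} with $m=UL\ell$ and $e=\Lambda^{-3\ell}$. The result is the estimate $\hat x((i+1)\ell)$. Within a slot set $\hat x(k+1)=f(\hat x(k))$, with $\hat x(0)\in X$ arbitrary.

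\medskip\noindent\textbf{Trials.}
A \emph{trial} occupies consecutive slots, say the times $k,\dots,k+u-1$. It has a tolerance $\theta$ and a finite, possibly empty, collection of \emph{cells}. A cell is a copy of $Q_j$ equipped with polynomials $p_0,\dots,p_{u-1}$ of degree less than $r$. Each point $a$ of the cell is a hypothesis, which predicts $p_t(a)$ at time $k+t$. In particular, a point $\xi\in\rr^n$ defines a zero-dimensional cell with $p_t=g(f^t(\xi))$. The initial weight is Lebesgue measure on each cell. It is multiplied by \eqref{eq:update} at search times and is left unchanged during pruning.

At the start of each slot, every running trial of nonzero weight is assigned the scale factor that makes its total weight equal to one. At the search times of the slot, the thresholds are those of Lemma~\ref{lem:quantile} for the union of the scaled trials. The scale factors serve only this purpose, and the weight of a trial always means its unscaled weight.

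When a trial ends, the \emph{walls} of one of its cells are the sets
\begin{equation}
\{a\in Q_j:~p_t(a)=\tau_i(k+t)+\iota\theta\},\qquad i=1,\dots,d,\quad\iota\in\{\pm1,\pm3\},
\label{eq:walls}
\end{equation}
where $k+t$ is a search time and $p_t$ is not constant. Walls have dimension at most $j-1$, and a zero-dimensional cell has none.

\medskip\noindent\textbf{Cascades.}
A new \emph{cascade} is started at the beginning of every slot. It consists of consecutive trials of levels $j=n,n-1,\dots,0$. The trial of level $j$ has duration $\ell_j$ and tolerance $\theta_j$, so the cascade lasts $U$ slots. Each level receives a family of $j$-patches, and level $n$ receives the initial patches. At level $0$ the patches are points, and these are the cells. A trial of level $j\ge1$, starting at time $k$, proceeds in three steps.
\begin{enumerate}
\item For each patch $\sigma$ and each $\xi\in\cY_{\ell_j}$, take the maps $\phi$ of Proposition~\ref{prop:yomdin} with $u=\ell_j$, and put $\Psi_t=f^t\circ\sigma\circ\phi$. Subdivide into cubes whose side is of the order of $e_j^{1/r}$, so that each $g\circ\Psi_t$, $t<\ell_j$, is within $e_j$ of its Taylor polynomial $p_t$ of degree $r-1$. Each rescaled cube is a cell with \emph{label} $\xi$. Its maps, still denoted by $\Psi_t$, satisfy $\|\Psi_t\|_r\le1$ and $\Psi_t=f^t\circ\Psi_0$ for $t\le\ell_j$.
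\item At time $k+\ell_j$, select a label $\xi\in\cY_{\ell_j}$ minimizing
\[
\max_{0\le t\le\ell_j}\|f^t(\xi)-\hat x(k+t)\|.
\]
\item For every cell with the selected label, parametrize each wall by Proposition~\ref{prop:alg}, compose with $\Psi_{\ell_j}$, and subdivide into $(j-1)$-patches. These are passed to the next level.
\end{enumerate}
Step 2 is causal, since $\hat x(k+\ell_j)$ uses only measurements taken before $k+\ell_j$.

\medskip\noindent\textbf{Initialization.}
Step 2 is useful only when the estimates are already accurate. To reach this regime, one further trial is run from time $0$, with duration $\ell_*$ and tolerance $\theta_*$. Its cells are the points $\sigma(\phi(a))$. Here $\sigma$ is an initial patch, $\phi$ is one of the maps of Proposition~\ref{prop:yomdin} for $\sigma$, $u=\ell_*$ and some $\xi\in\cY_{\ell_*}$, and $a$ ranges over the uniform grid of $Q_n$ with mesh $1/\lceil2n\Lambda/\theta_*\rceil$.

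\begin{remark}
The proof gives $\alpha=1/(9V)$, which is very small, and the rule handles a large number of cells. Its role is to establish what threshold sensors can achieve. Example~\ref{ex:tanh} shows that no positive exponent works for all systems satisfying \eqref{eq:cond}.
\end{remark}

\begin{remark}
For $d\le2$ the thresholds are specified by a center and a resolution, as in \cite{cgv}, with zero resolution allowed. For $d\ge3$ the rule uses unequal spacing. Compactness of $X$ is part of the setting, so Theorem~\ref{th:main} does not address unstable linear systems on the whole of $\rr^n$.
\end{remark}

\section{Generic output maps}\label{sec:generic}

Condition \eqref{eq:cond} meets the lower bound of Proposition~\ref{prop:lower} when $\beta=0$. This is the typical situation under a hypothesis on periodic points similar to the one in Takens' theorem, but imposed on all periods.

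\begin{assumption}\label{ass}
The map $f$ is injective on $X$, and $Df(x)$ is invertible for all $x\in X$. The set $X$ contains at most countably many periodic points. Whenever $x\in X$ and $f^k(x)=x$ with $k\ge1$, the matrix $Df^k(x)$ has $n$ distinct eigenvalues.
\end{assumption}

The last requirement says that no ratio of two multipliers of a periodic orbit is a root of unity. This is what is meant here by \emph{nonresonant}.

\begin{theorem}\label{th:generic}
Let $f$ and $X$ be as in Theorem~\ref{th:main}, and let Assumption~\ref{ass} hold. For every $C^\infty$ function $g_0$ and Lebesgue almost every polynomial $\pi$ of degree at most $8n+1$, the system with output map $g=g_0+\pi$ near $X$ has $\beta=0$. For such outputs, the conclusion of Theorem~\ref{th:main} holds for every $d>2^H-1$, and
\begin{equation}
2^H-1\le d^*\le\lfloor2^H\rfloor .
\label{eq:dstar}
\end{equation}
In particular, $d^*=\lfloor2^H\rfloor$ if $2^H$ is not an integer, and $d^*=1$ if $H<1$.
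\end{theorem}
\begin{proof}
The equality $\beta=0$ is proved in Appendix~\ref{app:generic}. The other statements follow from Theorem~\ref{th:main} and Proposition~\ref{prop:lower}.
\end{proof}

The bounds in \eqref{eq:dstar} involve neither the state dimension nor the local expansion rates. They are the same as for an encoder that reads the whole state without noise \cite{ky18}.

\section{Examples}\label{sec:ex}

\subsection{Case study: H\'enon maps}

Let $f(x)=(1-a_1x_1^2+x_2,\ a_2x_1)$, with $a_1\ne0$ and $0<|a_2|<1$, and let $X$ be a compact forward invariant set. By \cite{fm89}, $f^k$ has at most $2^k$ fixed points and $H\le1$. Since $|\det Df^k|<1$, a repeated eigenvalue can occur only at an attracting periodic orbit. Assumption~\ref{ass} therefore holds unless $X$ contains a resonant attracting orbit. Apart from this case, for almost every output two thresholds are sufficient, and one is sufficient if $H<1$.

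For the classical attractor, with $a_1=1.4$ and $a_2=0.3$, numerical work gives $H\approx0.67$ bits \cite{dgip90}. Neither this value nor the absence of resonant attracting orbits at these parameters is proved here.

\subsection{Sampled continuous-time systems}

Consider a $C^\infty$ differential equation with a compact forward invariant set $X$. Suppose that $X$ contains at most countably many equilibria and closed orbits, and that the Jacobian at each equilibrium has distinct eigenvalues $\lambda_1,\dots,\lambda_n$. Let $f$ be the flow over a sampling period $T_s$.

Assumption~\ref{ass} holds unless $T_s$ is a rational multiple of the period of a closed orbit, or $e^{kT_s\lambda_i}=e^{kT_s\lambda_j}$ at some equilibrium, with $k\ge1$ and $i\ne j$. This excludes only countably many values of $T_s$. Moreover, $H=T_sH_1$, where $H_1$ is the entropy of the time-one map \cite{bow71}. For every other sampling period and almost every output, a single comparator is sufficient if $T_sH_1<1$. If $T_sH_1>1$, no binary encoder is.

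\subsection{Systems with a positive blind fraction}

Fix $0\le b<T$, and let $X$ be the union of the intervals $X_i=[4i-1,4i+1]$, $i=0,\dots,T-1$. Set $f(x)=x+4$ on $X_i$ for $i<T-1$, and $f(x)=P_M(x-4(T-1))$ on $X_{T-1}$, where $P_M$ is the Chebyshev polynomial of degree $M\ge2$. Since $P_M$ has entropy $\log M$ on $[-1,1]$, one has $H=(\log M)/T$. Let $g(x)=4i$ on $X_i$ for $i<b$, and $g(x)=x$ on the other intervals.

States in different intervals give outputs at least $2$ apart at all times. For states in the same interval, the output difference equals the state difference at all but $b$ of any $T$ consecutive times. The system is thus $(T,b)$-observable. Conversely, for any window length, some initial interval makes $g\circ f^t$ constant for at least a fraction $b/T$ of the window, while no iterate of $f$ is constant on that interval. Hence $\beta=b/T$.

Along noise-free trajectories from a given interval, $y(k)$ is determined by the earlier measurements whenever $x(k)\in X_i$ with $i<b$. At most $TN^{m(T-b)}$ measurement sequences therefore occur in $mT$ steps. The proof of Proposition~\ref{prop:lower} then shows that every sufficient $d$ satisfies
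\[
(1-\beta)\log(d+1)\ge H .
\]
So the factor in \eqref{eq:cond} is sharp for every rational $\beta\in[0,1)$. With $b=T-1$ and $M=2^T$, the state is determined by the last $T$ outputs and $H=1$, yet $d^*\ge2^T-1$.

\section{Conclusions}\label{sec:conc}

For $C^\infty$ systems on compact sets with small known noise bounds, adaptive thresholds keep the feasible state set small whenever $(1-\beta)\log(d+1)>H$. Under Assumption~\ref{ass} and for almost every output, this yields the same critical rate as an unrestricted encoder of the full state.

The borderline case $d+1=2^H$ is not decided by these results. It also remains to find the best exponent in \eqref{eq:bound}, to determine whether finite smoothness or equal spacing increases the number of thresholds, and to obtain rules of moderate computational cost.

\appendix

\section{Proof of Proposition~\ref{prop:yomdin}}\label{app:yomdin}

The case $j=0$ is trivial. In this proof, $C_1,C_2,\dots$ depend only on $n$ and $r$.

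We first show that, if $\varphi:Q_j\to\rr^n$ satisfies $\|\varphi\|_r\le M$ with $M\ge1$, then $\{a:\|\varphi(a)\|\le1\}$ is covered by the images of at most $C_1M^{n/r}$ maps $\phi:Q_j\to Q_j$ with
\begin{equation}
\|\phi\|_r\le1,\qquad\|\varphi\circ\phi\|_r\le C_1.
\label{eq:onestep}
\end{equation}
Subdivide $\varphi$ into $\lceil nM^{1/r}\rceil^j$ maps, whose derivatives of order $r$ are at most $n^{-r}$. Each of them differs from its Taylor polynomial $P$ of degree $r-1$ by a map which is bounded by $1$, together with its derivatives up to order $r$. Apply Proposition~\ref{prop:alg} to $\{(a,P(a)):a\in Q_j,\ \|P(a)\|\le2\}$. This gives boundedly many maps $\phi$ with $\|\phi\|_r\le1$ and $\|P\circ\phi\|_r\le1$, whose images cover the required part of the subcube. The chain rule, applied to the remainder, yields \eqref{eq:onestep}.

Let $m$ be an integer to be fixed below, and put $\xi_i=f^{im}(\xi)$ and
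\[
\sigma_i=\frac{f^{im}\circ\sigma-\xi_i}{\varepsilon_0},\qquad F_i(x)=\frac{f^m(\xi_i+\varepsilon_0x)-\xi_{i+1}}{\varepsilon_0},
\]
so that $\sigma_{i+1}=F_i\circ\sigma_i$. If $\varepsilon_0\le1$ is small in terms of $f$, $m$ and $r$, all the derivatives of $F_i$ of orders $1,\dots,r$ are bounded by $\Lambda^m$.

We construct families $\Phi_i$ of maps $Q_j\to Q_j$ whose images cover $\{a:\|\sigma_h(a)\|\le1,\ h\le i\}$, and such that $\|\sigma_h\circ\phi\|_r\le1$ for $h\le i$ and $\phi\in\Phi_i$. The family $\Phi_0$ is obtained by subdivision into $\lceil1/\varepsilon_0\rceil^j$ cubes. For $\phi\in\Phi_i$, the chain rule gives $\|\sigma_{i+1}\circ\phi\|_r\le C_2\Lambda^m$. Let $\phi'$ be any of the maps provided by \eqref{eq:onestep} for $\varphi=\sigma_{i+1}\circ\phi$. Then $\|\sigma_h\circ\phi\circ\phi'\|_r\le C_3$ for all $h\le i+1$. Subdividing the maps $\phi\circ\phi'$ produces $\Phi_{i+1}$, with
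\[
|\Phi_{i+1}|\le C_4\Lambda^{mn/r}|\Phi_i|\le C_42^{\gamma m/2}|\Phi_i|.
\]
Fix $m$ so that $C_4\le2^{\gamma m/2}$, and take $i=\lfloor u/m\rfloor$. Then $|\Phi_i|\le2^{\gamma u}|\Phi_0|$. For $t=hm+s\le u$ with $0\le s<m$, the map $f^t\circ\sigma\circ\phi=f^s(\xi_h+\varepsilon_0\,\sigma_h\circ\phi)$ has derivatives bounded in terms of $f$, $m$ and $r$. One more subdivision completes the proof.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Fix an admissible trajectory and apply the rule of Section~\ref{sec:general}. The letter $c$ denotes constants independent of $\ell$, $\delta$, time and the trajectory. All statements hold for $\ell$ larger than a bound with the same independence.

An index $i$ is called \emph{good} if $\|x(i\ell)-\hat x(i\ell)\|\le\Lambda^{-2\ell}$. In this case \eqref{eq:prop} gives
\begin{equation}
\|x(k)-\hat x(k)\|\le2\Lambda^{-\ell}\qquad\mbox{throughout slot }i.
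\label{eq:slot}
\end{equation}
Four lemmas will show that all large indices are good.

\begin{lemma}\label{lem:good}
Let $1\le s\le U$. If a search block of slot $i$ is $\Lambda^{-6s\ell}$-pinned, then $i+1,\dots,i+\min\{2s,U\}$ are good.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:anchor}, one anchor of the block has error at most $c_1\Lambda^{-6s\ell}$. This anchor enters the pruning phases that produce the stated estimates, after being propagated for at most $2s\ell$ steps. By \eqref{eq:prop}, its error is then at most $2c_1\Lambda^{-4s\ell}\le\Lambda^{-3\ell}$. Lemma~\ref{lem:prune} gives a final error of at most $c_2^{\ell'/T}\Lambda^{-3\ell}$. This is less than $\Lambda^{-2\ell}$, because $\ell'=O(\log\ell)$.
\end{proof}

\begin{lemma}\label{lem:count}
Every trial of duration $u$ has at most $2^{(H+2\eta)u}$ cells.
\end{lemma}
\begin{proof}
Let $m_j$ be the number of patches received by level $j$ of a cascade. Since $\|g\circ\Psi_t\|_r\le c$, the subdivision in Step~1 uses at most $c\,e_j^{-n/r}\le c\,2^{\gamma\ell_j}$ cubes, by the choice of $r$. Together with Proposition~\ref{prop:yomdin}, this gives at most $c\,m_j2^{2\gamma\ell_j}$ cells for each label. A cell has at most $4d\ell_j$ walls, and each wall yields at most $c$ patches. Only one label is used in Step~3, so $m_{j-1}\le m_j2^{3\gamma\ell_j}$.

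Consequently, both $m_0$ and the number of cells for each label at any level are at most
\[
m_n2^{3\gamma U\ell}\le2^{4\gamma U\ell}=2^{\eta\ell}.
\]
The claim for cascades follows from \eqref{eq:span}. By the choice of $V$, the number of cells of the initialization trial is at most
\[
c\,2^{(H+\eta+\gamma)\ell_*}\Lambda^{6nU\ell}\le c\,2^{(H+\eta+2\gamma)\ell_*},
\]
and $2\gamma<\eta$.
\end{proof}

\begin{lemma}\label{lem:wall}
Consider a trial of duration $u$ and tolerance $\theta$, none of whose search blocks is $\theta$-pinned. Suppose that a point $a^*$ of a $j$-dimensional cell predicts all the outputs of the trial within $\theta$. Then $j\ge1$, and $a^*$ is within $2^{-\eta u/n}$ of a wall of that cell.
\end{lemma}
\begin{proof}
At most $U+1$ trials run in any slot. Their total scaled weight is thus at most $U+1$ at the start of the slot and, by Lemma~\ref{lem:quantile}, at most $(U+1)N^{-(\ell-\ell')}$ at its end. Each nonzero trial starts with scaled weight one, so its weight is multiplied by at most this last quantity. By Lemma~\ref{lem:count}, the final weight $W$ of the given trial satisfies
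\begin{equation}
W\le2^{(H+2\eta)u}\left((U+1)N^{-(\ell-\ell')}\right)^{u/\ell}.
\label{eq:upper}
\end{equation}

Let $E=\{a\in Q_j:\|a-a^*\|\le2^{-\eta u/n}\}$. This set is convex and has measure at least $2^{-\eta u}$. Suppose that it meets no wall, as is necessarily the case if $j=0$. At every search time, each polynomial $p_t-\tau_i-\iota\theta$ is then either constant or of one strict sign on $E$. The inequalities in \eqref{eq:near} and \eqref{eq:far}, whenever they hold at $a^*$, therefore hold on all of $E$. Since no search block is pinned, the weight of every point of $E$ is multiplied by at least $N^{-b}$ in each search block. Hence
\begin{equation}
W\ge2^{-\eta u}N^{-(b/T)(\ell-\ell')u/\ell}.
\label{eq:lowerW}
\end{equation}
Taking logarithms in \eqref{eq:upper}--\eqref{eq:lowerW}, dividing by $u$ and using \eqref{eq:eta}, one obtains
\[
(H+4\eta)\left(1-\frac{\ell'}{\ell}\right)\le H+3\eta+\frac{\log(U+1)}{\ell},
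\]
which is false for large $\ell$.
\end{proof}

\begin{lemma}\label{lem:cascade}
If $i,\dots,i+U-1$ are good, then $i+U$ is good.
\end{lemma}
\begin{proof}
Consider the cascade started at time $i\ell$. From the start of its level $j$ to its end there are $K^j+\dots+1\le\min\{2K^j,U\}$ slots. By Lemma~\ref{lem:good} with $s=K^j$, it is enough to show that some level $j$ contains a $\theta_j$-pinned search block. Assume that none does.

We claim that, at the starting time $k$ of level $j$, one of its patches $\sigma$ and some $a_0\in Q_j$ satisfy
\begin{equation}
\|x(k)-\sigma(a_0)\|\le e_j.
\label{eq:ind}
\end{equation}
This holds for $j=n$, because the initial patches cover $X$. Suppose that it holds for some $j\ge1$.

The last slot of the cascade belongs to level $0$, so the times $k,\dots,k+\ell_j$ all lie in slots with good indices. By \eqref{eq:slot} and \eqref{eq:prop}, for $0\le t\le\ell_j$ each of the three points
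\[
\hat x(k+t),\qquad f^t(x(k)),\qquad f^t(\sigma(a_0))
\]
is within $2\Lambda^{-\ell}$ of $x(k+t)$. Over this interval, the orbit of some element of $\cY_{\ell_j}$ is within $\varepsilon_0/2$ of the orbit of $x(k)$, hence within $\varepsilon_0/2+4\Lambda^{-\ell}$ of the estimates. The latter bound also holds for the label $\xi$ selected in Step~2. Since $8\Lambda^{-\ell}\le\varepsilon_0/2$, it follows that $\sigma(a_0)\in B_{\ell_j}(\xi,\varepsilon_0)$.

Thus some cell with label $\xi$ contains a point $a^*$ with $\Psi_0(a^*)=\sigma(a_0)$. By \eqref{eq:prop} and Step~1, for $t<\ell_j$,
\[
|z(k+t)-p_t(a^*)|\le3\Lambda^{\ell_j}e_j+e_j\le\theta_j .
\]
Lemma~\ref{lem:wall} and the choice of $K$ provide a point $a'$ on a wall of this cell with
\[
\|a'-a^*\|\le2^{-\eta\ell_j/n}\le\Lambda^{-9\ell_{j-1}} .
\]
By Step~3, $\Psi_{\ell_j}(a')$ lies on a patch passed to level $j-1$. The map $\Psi_{\ell_j}$ is $n$-Lipschitz and $\ell_j\ge2\ell_{j-1}$, so
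\[
\|x(k+\ell_j)-\Psi_{\ell_j}(a')\|\le2\Lambda^{-7\ell_j}+n\Lambda^{-9\ell_{j-1}}\le e_{j-1}.
\]
This proves the claim for all $j$.

At level $0$, \eqref{eq:ind} and \eqref{eq:prop} give a zero-dimensional cell which predicts all the outputs of the trial within $3\Lambda^{\ell}e_0\le\theta_0$. This contradicts Lemma~\ref{lem:wall}.
\end{proof}

It remains to start the induction. The state $x(0)$ lies on an initial patch and in $B_{\ell_*}(\xi,\varepsilon_0)$ for some $\xi\in\cY_{\ell_*}$. Hence $x(0)=\sigma(\phi(a))$, with $a\in Q_n$, for one of the maps used in the initialization. The maps $f^t\circ\sigma\circ\phi$, $t\le\ell_*$, are $n$-Lipschitz. By \eqref{eq:prop} and \eqref{eq:ell}, the cell given by the grid point nearest to $a$ predicts the first $\ell_*$ outputs within
\[
\theta_*/2+3\Lambda^{\ell_*}\delta\le\theta_*/2+3\Lambda^{-7V\ell}\le\theta_* .
\]
This cell is zero-dimensional. By Lemma~\ref{lem:wall}, a search block of some slot $i\le V-1$ must be $\theta_*$-pinned. Lemma~\ref{lem:good} with $s=U$ shows that $i+1,\dots,i+U$ are good, and Lemma~\ref{lem:cascade} extends this to all later indices.

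The trajectory was arbitrary, so \eqref{eq:slot} gives $\rho(k)\le2\Lambda^{-\ell}$ for all $k\ge V\ell$. By \eqref{eq:ell} and the maximality of $\ell$,
\[
V\ell\le\log(1/\delta),\qquad 2\Lambda^{-\ell}\le2\Lambda^T\delta^{1/(8V)} .
\]
For small $\delta_0$ this proves \eqref{eq:bound} with $\alpha=1/(9V)$.

\section{Proof of Theorem~\ref{th:generic}}\label{app:generic}

Identify the polynomials of degree at most $8n+1$ with their coefficient vectors $\pi\in\rr^D$. The first lemma is the usual dimension count of embedding theory \cite{syc91}.

\begin{lemma}\label{lem:sard}
Let $F(\omega,\pi)=F_0(\omega)+F_1(\omega)\pi$, where the vector $F_0$ and the matrix $F_1$ depend smoothly on $\omega\in\rr^{2n}$. For almost every $\pi$, one has $F(\omega,\pi)\ne0$ at all $\omega$ such that $F_1(\omega)$ has rank greater than $2n$.
\end{lemma}
\begin{proof}
Fix $2n+1$ rows, and restrict $\omega$ to the open set on which these rows of $F_1$ are independent. The corresponding components of $F$ vanish on a manifold of dimension $2n+D-(2n+1)=D-1$, or nowhere. The projection of this manifold on $\rr^D$ has measure zero. There are finitely many choices of rows.
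\end{proof}

For $x\in X$ and $\nu\in\rr^n\setminus\{0\}$, let $\cT(x,\nu)=\{t\ge0:~D(g\circ f^t)(x)\nu=0\}$.

\begin{lemma}\label{lem:abc}
Under Assumption~\ref{ass}, for almost every $\pi$ the map $g=g_0+\pi$ has the following properties.
\begin{itemize}
\item[(a)] If $x,x'\in X$ are distinct, then $g(f^t(x))=g(f^t(x'))$ for at most $4n$ times $t\ge0$.
\item[(b)] Every set $\{f^t(x):t\in\cT(x,\nu)\}$ has at most $2n$ points.
\item[(c)] If $\xi\in X$ and $f^k(\xi)=\xi$ with $k\ge1$, the pair $(Df^k(\xi),Dg(\xi))$ is observable.
\end{itemize}
\end{lemma}
\begin{proof}
(a) There are at most countably many periodic points, so $g$ is injective on them for almost every $\pi$. This settles the case in which $x$ and $x'$ are both periodic. Suppose now that $x$ is not periodic, and fix a set $S$ of $4n+1$ times. Consider the graph with edges $\{f^t(x),f^t(x')\}$, $t\in S$. By injectivity of $f$, it has no loops and the points $f^t(x)$ are distinct. It thus has between $4n+1$ and $8n+2$ vertices, none isolated. The rank of its oriented incidence matrix is the number of vertices minus the number of components. This is at least half the number of vertices, and so exceeds $2n$. Polynomials of degree at most $8n+1$ take arbitrary values on $8n+2$ or fewer points. Therefore the linear map
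\[
\pi\mapsto\bigl(\pi(f^t(x))-\pi(f^t(x'))\bigr)_{t\in S}
\]
has rank greater than $2n$. Apply Lemma~\ref{lem:sard} with $\omega=(x,x')$ to each of the countably many sets $S$.

(b) Fix a set $S$ of $2n+1$ times, and suppose that the points $x_t=f^t(x)$, $t\in S$, are distinct. The vectors $\nu_t=Df^t(x)\nu$ are nonzero. The polynomial
\[
\xi\mapsto\langle\nu_t,\xi-x_t\rangle\prod_{t'\in S\setminus\{t\}}\|\xi-x_{t'}\|_2^2
\]
has degree $4n+1$. Its derivative along $\nu_t$ at $x_t$ is nonzero, and its gradient vanishes at the other points. Hence $\pi\mapsto(D\pi(x_t)\nu_t)_{t\in S}$ has rank $2n+1$. Apply Lemma~\ref{lem:sard} with $\omega=(x,\nu)$ to each $S$.

(c) The matrix $Df^k(\xi)$ has distinct eigenvalues, so observability fails only if $Dg(\xi)$ vanishes on one of its $n$ complex eigendirections. Each such condition confines $\pi$ to a proper affine subspace, and there are at most countably many of them.
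\end{proof}

Fix $g$ as in Lemma~\ref{lem:abc}. We show that no set $\cT(x,\nu)$ contains an arithmetic progression $t_0+is$, $i=0,\dots,2n^2$, with $s\ge1$. If it did, by (b) two of the first $2n+1$ corresponding points would coincide. By injectivity, $\xi=f^{t_0}(x)$ would satisfy $f^{qs}(\xi)=\xi$ for some $1\le q\le2n$. The terms with $i=0,q,\dots,(n-1)q$ would then give
\[
Dg(\xi)\,\bigl(Df^{qs}(\xi)\bigr)^h\,Df^{t_0}(x)\nu=0,\qquad h=0,\dots,n-1 .
\]
This contradicts (c), because $Df^{t_0}(x)\nu\ne0$.

Szemer\'edi's theorem \cite{sze75} states that the largest subset of $\{0,\dots,T-1\}$ without an arithmetic progression of a given length has $o(T)$ elements. Hence there are integers $b_T\ge4n$, with $b_T/T\to0$, such that every $\cT(x,\nu)$ has at most $b_T$ elements smaller than $T$.

Take $T$ so large that $b_T<T$, and let $S\subseteq\{0,\dots,T-1\}$ have $b_T+1$ elements. The map $G_S=(g\circ f^t)_{t\in S}$ is injective on $X$ by (a), and $DG_S(x)$ is injective at every $x\in X$ by the choice of $b_T$. It follows that, for some $\kappa_S$,
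\[
\|x-x'\|\le\kappa_S\|G_S(x)-G_S(x')\|\qquad\mbox{for all }x,x'\in X.
\]
Indeed, otherwise there would be pairs $x_m\ne x_m'$ in $X$ with $\|G_S(x_m)-G_S(x_m')\|/\|x_m-x_m'\|\to0$. Along a subsequence both points converge, and their limits coincide by injectivity. Any limit of the unit vectors $(x_m-x_m')/\|x_m-x_m'\|$ would then lie in the kernel of $DG_S$ at that point.

Thus \eqref{eq:obs} holds with $b=b_T$ and $\kappa=\Lambda^T\max_S\kappa_S$. Letting $T\to\infty$ gives $\beta=0$.

\end{document}
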